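\documentclass[12pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\Large On the rigidity of chattering and the rotation of optimal controls
for a linearized spherical pendulum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We minimize $\int_0^\infty|x|^2dt$ for the system $\ddot x=Kx+u$, where $K$ is
any real matrix and $u$ lies in the Euclidean unit ball. We prove that an
optimal control has infinitely many switchings only if it stays on the line of
a common eigenvector of $K+K^{T}$ and $KK^{T}$. Any other optimal control
switches at most twice during a final time interval whose length does not
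depend on the initial state, and this bound is sharp. In the plane, chattering
solutions exist exactly when $K$ is normal, and every nontrivial optimal
control that does not chatter makes infinitely many rotations.
\end{abstract}

\section{Introduction}

{\let\thefootnote\relax\footnotetext{Key words: chattering, singular extremal,
control in a ball, Fuller problem, inverted spherical pendulum.
Mathematics Subject Classification: 49J30, 49K15, 49N10, 49N60.}}

Small motions of an inverted spherical pendulum whose base is driven by a
bounded horizontal force obey the equation $\ddot x=Kx+u$, $|u|\le1$. The
matrix $K$ is scalar for a free hinge, and is non-scalar if, for example, the
hinge carries unequal springs. When the mean square deviation is minimized,
the equilibrium is a singular extremal of the second order. Optimal solutions
reach it in finite time, and the control has no limit at that moment.

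Two ways of arriving are well known. The first is chattering, that is,
infinitely many discontinuities of the control \cite{Fuller,ZB}. For the
pendulum it was found in \cite{MR17}, for initial states on an eigenline of a
diagonal matrix $K$. The second is a logarithmic spiral, along which the
control rotates infinitely many times. Spirals were found for $K=0$ in
\cite{CM,ZB} and for diagonal $K$ by Manita and Ronzhina \cite{MR19}. Later
work extends such constructions to more general problems and to nonlinear
Hamiltonian systems \cite{MR22,RML1,RML2,RM25}. In these papers the term $Kx$
and its analogues are small with respect to the scaling group of the Fuller
problem, and particular families of solutions are shown to persist. For a class
of minimum time problems with control in a disc, \cite[Theorem~1]{ZTC} asserts
infinitely many switchings at a junction with a second-order singular arc.

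In this paper we ask what becomes of chattering away from the eigenlines of
$K$. When $K=0$ there is a chattering solution on every line through the
origin, so one may expect a deformed copy of this whole family for $K\ne0$. We
show that the family does not deform. Chattering survives on the common
eigenlines of $K+K^T$ and $KK^T$ and nowhere else (Theorem~\ref{th1}). In the
plane, the infinite rotation found in \cite{MR19} for the spirals takes place
for all non-chattering optimal solutions (Theorem~\ref{th2}). Near the
destroyed family the switchings become fast half-turns, and we compute how $K$
determines their size and their sense (Theorem~\ref{th3}). All results concern
the linear model.

We use the scaling method of \cite{ZB,ZLH}, but not invariant manifolds, since
the flow is not smooth near a switching. A single switching for control in a
ball was studied in \cite{AB,CFOR}, and a logarithmic singularity of the
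nearby flow appears in \cite{CFOR}. Here we need to follow infinitely many
near-switchings and to prove that the effect of $K$ on them does not vanish.

\section{Problem formulation}

Let $n\ge2$ and let $K$ be a real $n\times n$ matrix with operator norm $|K|$.

\emph{Problem 1.}
\[
\int_0^\infty|x(t)|^2\,dt\to\inf,\qquad
\dot x=y,\quad \dot y=Kx+u,\quad |u|\le1,
\]
\[
x(0)=x^0,\quad y(0)=y^0,\qquad x,y,u\in\R^n .
\]
The problem of \cite{MR19} is the case of $n=2$ and diagonal $K$. By an
\emph{optimal solution} we mean a minimizer of finite cost with
$(x^0,y^0)\neq0$. Put $N=N(x^0,y^0)=\max\{|x^0|^{1/2},|y^0|\}$.

We show in Section~\ref{s:opt} that an optimal solution reaches the origin at a
finite time $T$, and that $u=\psi/|\psi|$ on $[0,T)$, where the adjoint
function $\psi$ has isolated zeros. A \emph{switching} is a non-removable
discontinuity of $u$ in $(0,T)$. It is necessarily a zero of $\psi$. The
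solution \emph{chatters} if it has infinitely many switchings.

Put $S=K+K^T$ and $R=KK^T$. For a unit vector $e$, let $P_e$ be the orthogonal
projection onto $e^\perp$, and let
\[
\sigma_1(e)=P_eSe,\qquad \sigma_2(e)=P_eRe .
\]
We call $e$ \emph{principal} if $\sigma_1(e)=\sigma_2(e)=0$, that is, if $e$ is
an eigenvector of both $S$ and $R$. Unless stated otherwise, $c$ and $C$ denote
positive constants that depend only on $n$.

\section{Main results}

\begin{theorem}\label{th1}
There is $\kappa=\kappa(n)>0$ such that, for every $K$, every optimal solution
of Problem~1 is of one of two types.
\begin{itemize}
\item[(i)] It chatters, and $u=\pm e$ on $[0,T)$ for a principal vector $e$.
\item[(ii)] It has finitely many switchings. At most two of them lie in the
interval $|K|(T-t)^2\le\kappa$. This interval contains at most one switching if
$K$ is symmetric, and none if $K$ is scalar.
\end{itemize}
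Type (i) occurs for every principal $e$. The bound one is attained for every
symmetric non-scalar $K$, and the bound two for every non-normal $2\times2$
matrix $K$.
\end{theorem}

\begin{corollary}\label{cor}
If $K$ is symmetric, an optimal solution chatters if and only if $x^0$ and
$y^0$ are multiples of one eigenvector of $K$. If $n=2$ and $K$ is arbitrary,
chattering optimal solutions exist if and only if $KK^T=K^TK$.
\end{corollary}

\begin{theorem}\label{th2}
Let $n=2$. For a solution of type (ii), write $u=(\cos\vartheta,\sin\vartheta)$
with $\vartheta$ continuous on an interval ending at $T$. There are a sign and
constants $A_1,A_2>0$, depending on the solution, such that for $t$ close to $T$
\[
A_1\log\frac1{T-t}\le\pm\vartheta(t)\le A_2\log\frac1{T-t}.
\]
\end{theorem}

Call an optimal solution \emph{Fuller-like} if
$\liminf_{t\to T-0}|\psi(t)|/(T-t)^4=0$. Let $\rho=0.2421\ldots$ be Fuller's
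ratio, the root in $(0,1)$ of $\rho^4-3\rho^3-4\rho^2-3\rho+1=0$.

\begin{theorem}\label{th3}
{\rm(a)} For a Fuller-like solution, $|\psi|$ has local minima at times
$t_j=T-r_j$ such that $r_{j+1}/r_j\to\rho$ and
$(-1)^{j+1}\dot\psi(t_j)/|\dot\psi(t_j)|$ tends to a unit vector $e$. There are
absolute constants $C_1,C_2>0$ such that
\[
(-1)^j\psi(t_j)=
\begin{cases}
\dfrac{r_j^6}{\log(1/r_j)}\,\bigl(C_1\sigma_1(e)+o(1)\bigr)
 &\text{if }\sigma_1(e)\ne0,\\[3mm]
\dfrac{-r_j^8}{\log(1/r_j)}\,\bigl(C_2\sigma_2(e)+o(1)\bigr)
 &\text{if }\sigma_1(e)=0\neq\sigma_2(e).
\end{cases}
\]

{\rm(b)} If $n=2$ and a Fuller-like solution is of type (ii), then
\[
\vartheta(t)\sim\pm\frac{\pi}{\log(1/\rho)}\,\log\frac1{T-t}.
\]
If $e$ is not principal, the sign is that of the first nonzero number among
$\det(e,Se)$ and $-\det(e,Re)$.

{\rm(c)} If $\gamma>0$ is small enough, every nonzero initial state with
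$|K|N^2\le\gamma$ and $|x^0\wedge y^0|\le\gamma N^3$ has a Fuller-like optimal
solution. The distances from $x^0/N^2$ and $y^0/N$ to the line $\R e$ tend to
zero uniformly as $\gamma\to0$.
\end{theorem}

For example, let $K=\operatorname{diag}(k_1,k_2)$ with $k_1<k_2$. Release the
pendulum from rest, close enough to the origin, on a fixed ray inside the first
quadrant. Then the control makes infinitely many counterclockwise rotations.
For a ray inside the second quadrant they are clockwise. A sufficiently small
initial angular momentum of either sign does not change this.

\subsection{Optimal solutions and extremals}\label{s:opt}

The next lemma is known in the setting of \cite{ZB,MR19}. We prove it because
we need arbitrary $K$ and uniform constants.

\begin{lemma}\label{l:time}
If $|K|N^2\le c$, Problem~1 has a unique minimizer, and it reaches the origin
in time $T\le CN$. Every optimal solution reaches the origin in finite time.
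An admissible process that stays at the origin for $t\ge T$ is optimal if and
only if there is a $C^2$ function $\psi$ with
\begin{equation}\label{pmp}
\ddot\psi=K^T\psi-x,\qquad \langle\psi,u\rangle=|\psi|,\qquad
\psi=0\ \text{ for }t\ge T.
\end{equation}
\end{lemma}

\begin{proof}
The change $x(t)\mapsto r^{-2}x(rt)$ replaces $K$ by $r^2K$ and $N$ by $N/r$,
so we may assume $|K|\le1$. Let $N$ be small. The cubic polynomial joining
$(x^0,y^0)$ to the origin in time $20N$ has $|\ddot x|\le1/4$ and $|x|\le CN^2$.
It is therefore admissible, and the optimal cost $V$ is at most $CN^5$. A
minimizer exists by weak compactness and is unique by strict convexity.

Any admissible trajectory has $|\ddot x|\le2$ on $[0,N]$. Rescaling to $N=1$
and using compactness, we get $\int_0^N|x|^2dt\ge cN^5$. Thus $V\asymp N^5$
near the origin. Along an optimal solution $V$ decreases, so $N$ remains small,
and $V$ loses a fixed fraction of its value in time $N\le CV^{1/5}$. Summing a
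geometric series gives $T\le CN$. Any trajectory of finite cost enters this
neighbourhood, since $x\in L^2$ and $|\ddot x|\le1+|x|$ imply $(x,y)\to0$.

Apply the maximum principle on $[0,T+1]$ with fixed ends. It gives
$\ddot\psi=K^T\psi-\lambda_0x$ and $\langle\psi,u\rangle=|\psi|$. After $T$ we
have $u=0$, hence $\psi=0$. So $\lambda_0\ne0$, and we obtain \eqref{pmp}.
Conversely, let \eqref{pmp} hold and let $(x+\xi,\tilde u)$ be any admissible
process. Integration by parts gives
\begin{equation}\label{conv}
\int_0^\infty\langle x,\xi\rangle\,dt
=\int_0^T\langle\psi,u-\tilde u\rangle\,dt
+\langle\dot\psi(0),\xi(0)\rangle-\langle\psi(0),\dot\xi(0)\rangle .
\end{equation}
The integral on the right is nonnegative, and optimality follows by convexity.
\end{proof}

Reverse time and put $z(s)=\psi(T-s)$. Then $x=K^Tz-z''$ and
\begin{equation}\label{ext}
\begin{gathered}
z''''-Sz''+Rz=-u,\qquad |u|\le1,\qquad \langle z,u\rangle=|z|,\\
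z(0)=z'(0)=z''(0)=z'''(0)=0.
\end{gathered}
\end{equation}
An \emph{extremal for $K$} on $[0,T]$ is a $W^{4,\infty}$ solution of
\eqref{ext} for which $(z,z',z'',z''')$ does not vanish on $(0,T]$. By
Lemma~\ref{l:time}, extremals correspond exactly to optimal solutions with
hitting time $T$. The zeros of an extremal in $(0,T]$ are isolated. The function
\[
z_r(s)=r^{-4}z(rs)
\]
is an extremal for $r^2K$.

\begin{lemma}\label{l:comp}
Let $|K_m|\le1$ and $K_m\to K$. Any sequence of extremals for $K_m$ on $[0,1]$
has a subsequence that converges in $C^3[0,1]$ to an extremal for $K$.
\end{lemma}

\begin{proof}
The sequence is bounded in $W^{4,\infty}$, and \eqref{ext} passes to the limit.
By Lemma~\ref{l:time}, $N(x(s),x'(s))\ge cs$ on $[0,1]$. This inequality also
passes to the limit.
\end{proof}

Given a unit vector $e$, write $z=ae+\eta$ with $\eta=P_ez$, and put $p=1/|z|$.
Then, almost everywhere,
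\begin{equation}\label{eta}
\eta''''-P_eS\eta''+P_eR\eta+p\eta=a''\sigma_1(e)-a\,\sigma_2(e).
\end{equation}
The energy argument below is classical for $y''''+py=0$ with $p>0$ \cite{LN}.

\begin{lemma}\label{l:en}
{\rm(a)} Let $z$ be an extremal on $[0,1]$ with $|K|\le1/4$ and
$z(1),z'(1)\in\R e$. Then
$\|\eta\|_{C^1[0,1]}\le C(|\sigma_1(e)|+|\sigma_2(e)|)$.

{\rm(b)} Let $z$ be an extremal on $[0,T]$ and let $e$ be principal. If
$\eta=0$ on $[0,s_0]$ for some $s_0>0$, then $\eta=0$ on $[0,T]$.
\end{lemma}

\begin{proof}
(a) Both $\eta$ and $\eta'$ vanish at $0$ and $1$, and
$|\eta|,|\eta'|\le\|\eta''\|_{L^2}$. Multiply \eqref{eta} by $\eta$ and
integrate. Since $R\ge0$, $p>0$ and $|S|\le1/2$, we get
\[
\tfrac12\|\eta''\|_{L^2}^2\le C(|\sigma_1(e)|+|\sigma_2(e)|)\|\eta''\|_{L^2}.
\]

(b) Take $s_0$ maximal and suppose $s_0<T$. As $z$ is an extremal,
$p=O((s-s_0)^{-3})$ near $s_0$. Let $m(h)$ be the essential supremum of
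$|\eta''''|$ on $[s_0,s_0+h]$. On this interval $|\eta|\le m(h)(s-s_0)^4$ and
$|\eta''|\le m(h)h^2$. Then \eqref{eta} gives $m(h)\le O(h)\,m(h)$. So $m(h)=0$
for small $h$, which contradicts maximality.
\end{proof}

\subsection{Model problem}

Define $F\in C^3[0,\infty)$ by $F^{(k)}(0)=0$ for $k\le3$ and
\[
F''''=(-1)^j\quad\text{on }(\rho^{j+1},\rho^j),\qquad j\in\mathbb Z .
\]
Thus $F(\rho s)=-\rho^4F(s)$. We use the solution of Fuller's problem
\cite{Fuller,ZB} in the following form: $F''''=-\sign F$, and the scalar
extremals for $K=0$ are the restrictions of the functions $\pm F_r$, $r>0$.
The positive zeros of $F$ are the points $\rho^j$, which we call \emph{nodes}.
Integration gives
\[
F'''(1)=\frac{1-\rho}{1+\rho}=0.610\ldots,\qquad
F''(1)=\frac{1-\rho}{1+\rho}-\frac{1-\rho^2}{2(1+\rho^2)}=0.165\ldots
\]
Together with the first integral $2F'F'''-F''^2+2|F|=0$, this yields
\begin{equation}\label{Fineq}
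F'(1)>0,\qquad 0<2F''(1)<F'''(1),\qquad F'''(1)>3/5 .
\end{equation}
In particular, $F'F''>0$ at every node. Lemma~\ref{l:en}(a) has the following
consequence.

\begin{itemize}
\item[($*$)] Let $z$ be an extremal for $K=0$ on $[0,1]$. If $z(1)$ and $z'(1)$
are collinear, then $z=F_re$ for some $r>0$ and some unit vector $e$. If
$z(1)=0$, then $z=Fe$ with $e=z'(1)/|z'(1)|$.
\end{itemize}

\subsection{The equation in variations along the Fuller solution}

Near $Fe$, equation \eqref{eta} leads to the scalar equations
\begin{equation}\label{lin}
\eta''''+\eta/|F|=f_i,\qquad f_1=F'',\quad f_2=-F .
\end{equation}
Let $\Delta=[s_-,s_+]$ be either $[\rho^2,\rho]$ or $[\rho,1]$. On $\Delta$,
the function $F$ is a polynomial with simple zeros at the ends. Hence, by
bootstrapping, an $H^2$ solution of \eqref{lin} that vanishes at $s_\pm$ is
smooth on the closed interval, and so is $\omega=(\eta/F)'$. Substitution gives
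\begin{gather}
F\eta'''-F'\eta''+F''\eta'-F'''\eta=\cL\omega:=(F^2\omega')'+(4FF''-2F'^2)\omega,
\label{mom}\\
(\cL\omega)'=F\,(\eta''''+\eta/|F|)
=F\,(F\omega'''+4F'\omega''+6F''\omega'+4F'''\omega).\label{dmom}
\end{gather}
Put $L_i(s)=\int_0^sFf_i$, and write $[g]=g(\rho+0)-g(\rho-0)$. The jumps in
the next lemma are what prevents a switching from persisting.

\begin{lemma}\label{l:jump}
For $i=1,2$, the equation $\cL\omega_i=L_i$ has exactly one smooth solution on
each of the two closed intervals $\Delta$. These solutions satisfy
\[
[\omega_1]=[\omega_2]=0,\qquad [\omega_1']<0<[\omega_2'].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: solvability and a maximum principle.} For $\omega$ smooth on
$\Delta$, put $\eta(s)=F(s)\int_{s_+}^s\omega$ and
\[
Q(\omega)=\int_\Delta\bigl(F^2\omega'^2+(2F'^2-4FF'')\omega^2\bigr)
=-\int_\Delta\omega\,\cL\omega .
\]
Integrating by parts and using \eqref{mom} and \eqref{dmom}, we find
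\begin{equation}\label{Q}
Q(\omega)=\int_\Delta\Bigl(\eta''^2+\frac{\eta^2}{|F|}\Bigr)
+\frac{F''(s_-)}{F'(s_-)}\,\eta'(s_-)^2 .
\end{equation}
By density this holds for $\omega\in H^1(\Delta)$, so $Q(\omega)>0$ unless
$\omega=0$. If $v$ is smooth and $\cL v\le0$, then $v_-=\min(v,0)$ satisfies
$Q(v_-)=-\int v_-\cL v\le0$. Therefore
\begin{equation}\label{max}
\cL v\le0\ \text{ on }\Delta\quad\Longrightarrow\quad v\ge0\ \text{ on }\Delta.
\end{equation}
This gives uniqueness.

The right side of \eqref{Q} is a bounded coercive form on the space of
$\eta\in H^2(\Delta)$ with $\eta(s_\pm)=\eta'(s_+)=0$. Apply the Lax--Milgram
theorem to the functional
$g\mapsto\int_\Delta f_ig+L_i(s_-)g'(s_-)/F'(s_-)$. We get a solution of
\eqref{lin} whose natural boundary condition is $\cL\omega(s_-)=L_i(s_-)$. By
\eqref{dmom}, $\cL\omega=L_i$ on $\Delta$. At a node this equation reads
$-2F'^2\omega_i=L_i$, whence $[\omega_i]=0$.

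\emph{Step 2: comparison functions.} Put
\[
\beta_i=-\frac{L_i(1)}{2F'(1)^2},\qquad D_i=\cL(\beta_is^{2i-1})-L_i .
\]
Since $L_1(1)=-\int_0^1F'^2$ and $L_2(1)=-\int_0^1F^2$, both $\beta_i$ are
positive. We have $D_i(1)=0$ and $D_i(\rho s)=\rho^{5+2i}D_i(s)$, so $D_i$
vanishes at all nodes. By \eqref{dmom}, $D_i'=Fb_i$ with the continuous
functions
\begin{gather*}
b_1=(6\beta_1-1)F''+4\beta_1sF''',\qquad b_2=\beta_2B+F,\\
B=6F+24sF'+18s^2F''+4s^3F'''.
\end{gather*}
We claim that $b_1(1)<0<b_2(1)$, and that each $b_i$ has at most one zero
between consecutive nodes. By self-similarity it is enough to examine one
interval.

Put $\beta^*=F''(1)/(6F''(1)+4F'''(1))$, so that $\beta^*<1/14$ by
\eqref{Fineq}. Define $b^*$ and $D^*$ like $b_1$ and $D_1$, with $\beta^*$ in
place of $\beta_1$. Then $b^*$ vanishes at $\rho$ and $1$, and its second
derivative between them is $14\beta^*-1<0$. Hence $b^*>0>F$ on $(\rho,1)$, and
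\[
0>\int_\rho^1Fb^*=(1-\rho^7)D^*(1)=2(1-\rho^7)F'(1)^2(\beta_1-\beta^*).
\]
So $\beta_1<\beta^*$, which gives $b_1(1)<0$ and $b_1(\rho)=-\rho^2b_1(1)>0$.
On $[\rho,1]$, $b_1$ is a polynomial of degree at most two. It therefore has
exactly one zero there.

On $[1,1/\rho]$ we have $F''''=-1$, so that $B''''=-414$ and
\[
B'=30F'+60sF''+30s^2F'''-4s^3,\qquad B''=90F''+120sF'''-42s^2 .
\]
By \eqref{Fineq}, $b_2$, $b_2'$ and $b_2''$ are positive at $1+0$, while
$b_2''''<0$. By Descartes' rule of signs, this quartic polynomial has exactly
one zero with $s>1$. The claim is proved.

By Rolle's theorem, $D_i$ has no zeros between nodes. Also
$D_i''(1)=F'(1)b_i(1)$. Hence $(-1)^iD_i>0$ between nodes, and $D_i$ vanishes
at the nodes to exactly the second order.

\emph{Step 3: the jump.} The function $v=(-1)^i(\omega_i-\beta_is^{2i-1})$
satisfies $\cL v=-|D_i|$. So $v(\rho)=0$, and $v\ge0$ on both intervals by
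\eqref{max}. Suppose that a one-sided derivative of $v$ at $\rho$ is zero. On
that side $v=v_2(s-\rho)^2+O(|s-\rho|^3)$ with $v_2\ge0$, and so
\[
\cL v=4F'(\rho)^2v_2(s-\rho)^2+O(|s-\rho|^3).
\]
This contradicts $\cL v=-|D_i|\le-c(s-\rho)^2$. Thus
$v'(\rho-0)<0<v'(\rho+0)$, and $(-1)^i[\omega_i']>0$.
\end{proof}

We fix the positive constants
\[
c_i=\tfrac32\,\rho^{-4}F'(\rho)^2\,\bigl|[\omega_i']\bigr|,\qquad i=1,2 .
\]

\subsection{Passing from one node to the next}

Put $\Lambda(d)=d\log(1/|d|)$ for $d\in\R^n$, with $\Lambda(0)=0$. Fix a small
$h>0$ such that $(F^2)''>0$ on $U=[\rho-2h,\rho+2h]$ and on $[1-h,1]$.

\begin{lemma}\label{l:step}
Consider a sequence of matrices $K\to0$ and of extremals $z$ for them on
$[0,1]$, with the index omitted. Assume that $\langle z(1),z'(1)\rangle=0$ and
$d:=z(1)\to0$. Then eventually $e=z'(1)/|z'(1)|$ is defined, and
$\|z-Fe\|_{C^3}\to0$. The function $|z|^2$ has a unique critical point $\hat r$
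in $U$. It is a nondegenerate minimum, $\hat r\to\rho$, and $z\ne0$ on
$(\hat r,1)$. Put
\[
\hat e=-\frac{z'(\hat r)}{|z'(\hat r)|},\qquad
\hat d=-\frac{z(\hat r)}{\hat r^4},\qquad
\mu=|d|+|\sigma_1(e)|+|\sigma_2(e)| .
\]
Then $\hat d\to0$, and
\begin{itemize}
\item[(a)] $|\hat e-e|+|\Lambda(\hat d)|=O(\mu)$;
\item[(b)] if $d=o(\mu)$, then
$\Lambda(\hat d)=c_1\sigma_1(e)-c_2\sigma_2(e)+o(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
The convergence follows from Lemma~\ref{l:comp} and ($*$). It gives
$(|z|^2)''\ge c$ on $U$ and on $[1-h,1]$, and hence the assertions about
$\hat r$ and $\hat d\to0$. Rotating coordinates, we assume that $e$ is fixed.
If $\mu=0$, then $\eta=0$ by Lemma~\ref{l:en}(a), so $\hat e=e$ and $\hat d=0$.
Let $\mu>0$.

\emph{Step 1: an energy bound.} We have $a(1)=0$, $\eta(1)=d$ and $\eta'(1)=0$.
Take a smooth cutoff $\chi_0$ supported in $[1-h,1]$ and equal to $1$ near $1$.
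Then $\zeta=\eta-\chi_0d\in H^2_0(0,1)$. On $[1-h,1]$ we have
$p\le1/|a|\le C/(1-s)$, so $p|\zeta|\le C\|\zeta''\|_{L^2}$ there. Multiply
\eqref{eta} by $\zeta$ and use
$p\langle\eta,\zeta\rangle=p|\zeta|^2+\chi_0p\langle d,\zeta\rangle$. This gives
\[
\|\zeta''\|_{L^2}^2+\int_0^1p|\zeta|^2
\le o(1)\|\zeta''\|_{L^2}^2+C\mu\|\zeta''\|_{L^2}.
\]
Consequently
\begin{equation}\label{energy}
\|\eta\|_{H^2}^2+\int_0^{1-h}p|\eta|^2\le C\mu^2 .
\end{equation}
In particular $\eta'(\hat r)=O(\mu)$. Since $a'(\hat r)\to F'(\rho)<0$, we get
$\hat e-e=O(\mu)$.

\emph{Step 2: the impulse at $\hat r$.} By Taylor's formula, on $U$
\[
|z(s)|^2=|z(\hat r)|^2+q(s)(s-\hat r)^2,
\]
where $q\ge c$ and $q(s)=F'(\rho)^2+O(|s-\rho|)+o(1)$. Hence
\begin{equation}\label{dom}
p(s)\,|\eta(s)-\eta(\hat r)|\le C\mu\quad\text{on }U .
\end{equation}
Take a smooth cutoff $\chi$ supported inside $U$ and equal to $1$ on
$[\rho-h,\rho+h]$. Put $J=\eta(\hat r)\int\chi p$ if $z(\hat r)\neq0$, and $J=0$
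otherwise. Multiplying \eqref{eta} by $\chi$, we obtain
\begin{equation}\label{test}
\int\chi''\eta''+\int\chi p\,(\eta-\eta(\hat r))+J
=\int\chi\,\bigl(a''\sigma_1(e)-a\sigma_2(e)\bigr)+o(\mu).
\end{equation}
So $J=O(\mu)$. When $z(\hat r)\ne0$, the formula for $|z|^2$ gives
\[
\int\chi p=\Bigl(\frac2{|F'(\rho)|}+o(1)\Bigr)\log\frac1{|z(\hat r)|}.
\]
Also $aa'=-\langle\eta,\eta'\rangle$ at $\hat r$, so
$|a(\hat r)|\le o(1)|\eta(\hat r)|$. In all cases, therefore,
\begin{equation}\label{LJ}
\Lambda(\hat d)=-\tfrac12\rho^{-4}|F'(\rho)|\,J+o(\mu).
\end{equation}
This proves (a).

\emph{Step 3: the limit.} To prove (b), we may pass to a subsequence along
which $\sigma_i(e)/\mu\to\bar\sigma_i$, $J/\mu\to\bar J$, and
$\eta/\mu\to\bar\eta$ weakly in $H^2$ and strongly in $C^1$. We have
$\bar\eta(1)=0$ because $d=o(\mu)$. By \eqref{energy} and Fatou's lemma,
$\bar\eta(\rho)=\bar\eta(\rho^2)=0$. By \eqref{eta}, the convergence is locally
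in $C^3$ between nodes, and there
\[
\bar\eta''''+\bar\eta/|F|=\bar\sigma_1f_1+\bar\sigma_2f_2 .
\]
Thus $\omega=(\bar\eta/F)'$ is smooth on each closed interval $\Delta$.

The function $M=a\eta'''-a'\eta''+a''\eta'-a'''\eta$ vanishes at $0$. The terms
containing $p$ cancel in $M'=a\eta''''-a''''\eta$, and
\[
M'=a\bigl(a''\sigma_1(e)-a\sigma_2(e)\bigr)
+aP_e(S\eta''-R\eta)-\langle Sz''-Rz,e\rangle\eta .
\]
The last two terms are $o(\mu)$ in $L^1(0,1)$. Integrate, divide by $\mu$ and
pass to the limit. By \eqref{mom},
$\cL\omega=\bar\sigma_1L_1+\bar\sigma_2L_2$. Lemma~\ref{l:jump} now gives
$\omega=\bar\sigma_1\omega_1+\bar\sigma_2\omega_2$.

Divide \eqref{test} by $\mu$ and pass to the limit, using \eqref{dom} and
dominated convergence. Integration by parts on each side of $\rho$ gives
$\bar J=-[\bar\eta''']$. In the formula
\[
\bar\eta'''=F'''\,\bar\eta/F+3F''\omega+3F'\omega'+F\omega''
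\]
only the third term jumps at $\rho$. Hence $\bar J=3|F'(\rho)|[\omega']$.
Substituting this in \eqref{LJ} and using the signs from Lemma~\ref{l:jump}, we
get (b).
\end{proof}

We now iterate. Given $r_j$ with $\langle z(r_j),z'(r_j)\rangle=0$, put
\[
d_j=(-1)^j\frac{z(r_j)}{r_j^4},\qquad
e_j=(-1)^j\frac{z'(r_j)}{|z'(r_j)|},\qquad
\delta_j=\max\{|d_j|,|K|r_j^2\}.
\]
Let $r_{j+1}=\hat r\,r_j$, where $\hat r$ is the point that Lemma~\ref{l:step}
assigns to $(-1)^jz_{r_j}$.

\begin{lemma}\label{l:iter}
There is $\delta_*=\delta_*(n)>0$ with the following property. Let $z$ be an
extremal for $K$, and let $r_0>0$ satisfy $\langle z(r_0),z'(r_0)\rangle=0$ and
$\delta_0\le\delta_*$. Then all $r_j$ are defined, and they include all zeros
of $z$ in $(0,r_0]$. Moreover $r_{j+1}/r_j\to\rho$, the vectors $e_j$ have a
limit $e$, and $(-1)^jz_{r_j}\to Fe$ in $C^3[0,1]$. With
$E_j=r_j^2|\sigma_1(e)|+r_j^4|\sigma_2(e)|$, we have
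\begin{equation}\label{I}
|e_j-e|\le C(|d_j|+E_j).
\end{equation}
If $e$ is not principal, then
\begin{equation}\label{II}
\bigl|\Lambda(d_{j+1})-c_1r_j^2\sigma_1(e)+c_2r_j^4\sigma_2(e)\bigr|
\le\gamma_jE_j,\qquad \gamma_j\to0 .
\end{equation}
If in addition $d_0=0$, then $\sup_j\gamma_j\to0$ as $|K|r_0^2\to0$, uniformly
in $K$ and $z$.
\end{lemma}

\begin{proof}
Put $\mu_j=|d_j|+r_j^2|\sigma_1(e_j)|+r_j^4|\sigma_2(e_j)|$. For $\delta_j\le1$
we have $\mu_j\le4\delta_j$. Lemma~\ref{l:step} holds for arbitrary sequences,
so its estimates are uniform. Thus, for small $\delta_j$, the point $r_{j+1}$
is defined and
\[
\tfrac15\le r_{j+1}/r_j\le\tfrac14,\qquad |e_{j+1}-e_j|\le C\mu_j,\qquad
|d_{j+1}|\le\varepsilon(\delta_j)\mu_j .
\]
Here $\varepsilon$ is nondecreasing, and $\varepsilon(\delta)\to0$ as
$\delta\to0$ because of the logarithm in $\Lambda$. Choose $\delta_*$ with
$\varepsilon(\delta_*)\le1/8$. Then $\delta_{j+1}\le\delta_j/2$, so the
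iteration continues and the convergence statements follow.

Let $\Gamma_j=\sup_{i\ge j}|e_i-e|$. The maps $\sigma_1,\sigma_2$ are Lipschitz
on the sphere, and
\begin{equation}\label{lip}
r_i^2|\sigma_1(e_i)-\sigma_1(e)|+r_i^4|\sigma_2(e_i)-\sigma_2(e)|
\le C|K|r_i^2|e_i-e| .
\end{equation}
Together with $\sum_{i\ge j}|d_i|\le|d_j|+\frac18\sum_{i\ge j}\mu_i$, this gives
\[
\Gamma_j\le C\sum_{i\ge j}\mu_i\le C(|d_j|+E_j+\delta_*\Gamma_j).
\]
For small $\delta_*$ we obtain \eqref{I}, and then $\mu_j\le C(|d_j|+E_j)$.

Suppose that $e$ is not principal, and put $q_j=|d_j|/E_j$. Since
$E_{j+1}\ge5^{-4}E_j$, we have $q_{j+1}\le C\varepsilon(\delta_j)(q_j+1)$.
Hence $q_j\to0$. If $d_0=0$ and $\delta_0=|K|r_0^2$ is small, induction gives
$\sup_jq_j\le C\varepsilon(\delta_0)$. By \eqref{I} and \eqref{lip}, replacing
$e_j$ by $e$ in $r_j^2\sigma_1$ and $r_j^4\sigma_2$ causes an error of at most
$C\delta_j(q_j+1)E_j$. So, by Lemma~\ref{l:step}(b), the left side of
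\eqref{II} divided by $E_j$ tends to zero uniformly as $\delta_j+q_j\to0$. This
proves both remaining assertions.
\end{proof}

The last lemma supplies the examples in Theorem~\ref{th1}.

\begin{lemma}\label{l:exist}
Fix $K$ and a small $\lambda>0$. For each unit vector $e$ there is an extremal
$z$ on an interval $[0,r]$, with $c\lambda\le r\le C\lambda$, such that
$z(r)=0$ and $z'(r)=\lambda^3e$. The number $r$ and the function
$z_r\in C^3[0,1]$ depend continuously on $e$. The extremal extends beyond $r$.
\end{lemma}

\begin{proof}
Minimize $\frac12\int_0^\infty|x|^2dt+\lambda^3\langle e,x(0)\rangle$ over all
admissible processes with $N(x(0),y(0))\le N_1$, where $N_1$ is small and
fixed. There is a unique minimizer. Since $V\asymp N^5$, the minimum is
negative and $0<N\le C\lambda$. So the constraint on the initial state is
inactive, and the hitting time is $r\le C\lambda$. The transversality
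conditions are $z(r)=0$ and $z'(r)=\lambda^3e$. As $|z'(r)|\le Cr^3$, we have
$r\ge c\lambda$.

By \eqref{conv}, any extremal with these end values and $r\le C\lambda$ gives
the minimizer. Continuity therefore follows from Lemma~\ref{l:comp} and
uniqueness. Finally, \eqref{ext} is an upper semicontinuous differential
inclusion with compact convex values, so its solutions can be continued
\cite{Fil}.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $\kappa\le\min\{\delta_*,1/4\}$, and let $W$ be the set of $s\in(0,T]$ with
$|K|s^2\le\kappa$. Only finitely many positive zeros of $z$ lie outside $W$. If
$W$ contains no zero, the solution is of type (ii). Otherwise let $r_0$ be the
largest zero in $W$, and apply Lemma~\ref{l:iter} with $d_0=0$.

Suppose that the limit vector $e$ is principal. This is always so for scalar
$K$. Then $E_0=0$, and \eqref{I} gives $e_0=e$. By Lemma~\ref{l:en}(a) applied
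to $z_{r_0}$, we have $z\in\R e$ on $[0,r_0]$. By Lemma~\ref{l:en}(b), this
holds on $[0,T]$. Since $d_j\perp e_j$, every $r_j$ is a simple zero of $z$.
The solution is of type (i).

Suppose that $e$ is not principal. Take $\kappa$ so small that all $\gamma_j$
in \eqref{II} are less than $\min\{c_1,c_2\}/3$. If $d_{j+1}=0$, then
\eqref{II} implies
\begin{equation}\label{res}
0<\tfrac12c_1|\sigma_1(e)|\le c_2r_j^2|\sigma_2(e)|\le2c_1|\sigma_1(e)| .
\end{equation}
Since $r_{j+1}^2\le r_j^2/16$, this holds for at most one $j$. So $W$ contains
at most two zeros. If $K$ is symmetric, then
$Ke=\langle Ke,e\rangle e+\frac12\sigma_1(e)$, whence
$|\sigma_2(e)|=|P_eK^2e|\le|K||\sigma_1(e)|$. For $\kappa<c_1/(2c_2)$ this
excludes \eqref{res}, and $r_0$ is the only zero in $W$.

It remains to give the examples. Take the extremal of Lemma~\ref{l:exist} for
small $\lambda$, extended slightly beyond $r$. It has a switching at $r\in W$.
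If the prescribed vector $e$ is principal, then $z\in\R e$ by
Lemma~\ref{l:en}. The limit vector is then $e$, so the solution is of type (i).
If $K$ is symmetric and $e$ is not an eigenvector, the solution is of type (ii)
and attains the bound one.

Let $n=2$. In a suitable orthonormal basis,
\begin{equation}\label{2x2}
K=\begin{pmatrix}k_1&-\nu\\ \nu&k_2\end{pmatrix},\qquad
S=2\operatorname{diag}(k_1,k_2),\qquad R_{12}=\nu(k_1-k_2).
\end{equation}
So a principal vector exists exactly when $\nu(k_1-k_2)=0$, that is, when $K$
is normal. Let $K$ be non-normal. Then all solutions are of type (ii), and
there are unit vectors $e^\pm$ with $\pm\det(e^\pm,Se^\pm)>0$. Apply
Lemma~\ref{l:step} to the extremals $z_r$ of Lemma~\ref{l:exist}. For small
$\lambda$, the number $\det(\hat e,\hat d)$ is a continuous function of
$e\in S^1$. By Lemma~\ref{l:step}(b), it has opposite signs at $e^+$ and $e^-$,
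so it vanishes for some $e$. As $\hat d\perp\hat e$, this means $\hat d=0$. The
corresponding solution switches at $r$ and at $\hat r\,r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For symmetric $K$ the principal vectors are the unit eigenvectors of $K$. In
case (i), $x=Kz-z''$ stays in $\R e$. Conversely, let $x^0,y^0\in\R e$ for an
eigenvector $e$. By uniqueness and reflection in this line, $x$ and $u$ stay in
$\R e$, and so does $z$. By Lemma~\ref{l:comp} and ($*$), every limit of $z_r$
as $r\to0$ changes sign. Hence $z$ changes sign infinitely often. The second
assertion follows from Theorem~\ref{th1} and \eqref{2x2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(a) Let $s_m\to0$ and $|z(s_m)|/s_m^4\to0$. By Lemma~\ref{l:comp} and ($*$), a
subsequence of $z_{s_m}$ converges to $Fe'$ for a unit vector $e'$. So
$|z_{s_m}|^2$ has a critical point near $\rho$ with a small critical value, and
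Lemma~\ref{l:iter} applies. If $\sigma_1(e)\ne0$, then \eqref{II} gives
\[
\Lambda(d_j)=r_j^2\bigl(c_1\rho^{-2}\sigma_1(e)+o(1)\bigr).
\]
Hence $\log(1/|d_j|)\sim2\log(1/r_j)$, and the first formula holds with
$C_1=c_1/(2\rho^2)$. The second follows in the same way, with
$C_2=c_2/(4\rho^4)$.

(b) For a solution of type (ii), $d_j\ne0$ for large $j$. Let $s$ decrease from
$r_{j-1}/2$ to $r_j/2$. The direction of $(-1)^jz(s)$ passes from $e+o(1)$ to
$-e+o(1)$. By the $C^1$ convergence to $Fe$, the function
$\langle z,e_j\rangle$ has just one zero in this interval. It is $r_j$, and
there $(-1)^jz$ points along $d_j$. So $\vartheta$ has oscillation at most
$2\pi$ on this interval, and its increment is
\[
\pi\sign\det(e_j,d_j)+o(1).
\]
Since $\log r_j\sim j\log\rho$, it remains to show that these signs are
eventually constant. If $e$ is not principal, this follows from (a), together
with the stated value of the sign.

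Let $e$ be principal. We show that $\det(z,z')\ne0$ for small $s$, so that
$\vartheta$ is monotone. Suppose that $z(s),z'(s)\in\R e^*$, where $|e^*|=1$,
$r_j\le s<r_{j-1}$, $j$ is large and $\langle e^*,e_j\rangle\ge0$. Apply
Lemma~\ref{l:en}(a) to $z_s$ and $e^*$. As $\sigma_i(e)=0$, we get
\[
\|P_{e^*}z_s\|_{C^1}\le C|K|s^2|e^*-e| .
\]
Evaluate this at $r_j/s\in[1/5,1]$, where $|z_s'|\ge c$. Since
$d_j\perp e_j$, we find $|e_j-e^*|+|d_j|\le C|K|s^2|e^*-e|$. By \eqref{I} with
$E_j=0$,
\[
|e^*-e|\le C|K|s^2|e^*-e|.
\]
Thus $e^*=e$ and $P_ez_s=0$. This forces $d_j=0$, a contradiction.

(c) Take any sequence of such data with $\gamma\to0$. Optimal solutions exist
by Lemma~\ref{l:time}, and $|K|T^2\to0$. Rescale them so that $T=1$. Then
$K\to0$ and $c\le N\le C$. A subsequence of the extremals converges to an
extremal for $K=0$ whose initial vectors $x^0,y^0$ lie on a line $\R e'$,
$|e'|=1$. By uniqueness and reflection, this extremal lies on the same line.
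By ($*$), it has a simple zero in $(0,1)$. Near that zero Lemma~\ref{l:iter}
applies, with $\delta_0\to0$ and $e_0\to\pm e'$. So the solutions are
eventually Fuller-like, and $e\to\pm e'$ by \eqref{I}. As the sequence was
arbitrary, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
For Fuller-like solutions, use Theorem~\ref{th3}(b). For any other solution
there is $A>0$ such that $|z(s)|\ge As^4$ near $0$. Then
\[
s\,|\dot\vartheta(T-s)|=\frac{|\det(z_s(1),z_s'(1))|}{|z_s(1)|^2}
\]
is bounded as $s\to0$. Suppose that it tends to zero along a sequence $s\to0$.
By Lemma~\ref{l:comp} and ($*$), a subsequence of $z_s$ converges to some
$F_re$. This limit has zeros in $(0,1]$, contrary to $|z(s)|\ge As^4$. Hence
$(T-t)\dot\vartheta(t)$ has constant sign near $T$, and its modulus lies
between two positive constants. Integration completes the proof.
\end{proof}

\end{document}
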